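# On the Size and Approximation of Best Stochastic Regular Grammars

Claude

*Autonomous unpublished manuscript*

The inference problem of Van der Mude and Walker asks for a stochastic regular grammar of least cost, the cost being complexity plus negative log-likelihood. It is studied here for data of total length $L$, repetitions included. Their bound on the complexity of a best grammar, which limits the search by splitting, is $L$ in the worst case. It is lowered to $(L/k)(\log_2k+O(1))$, where $k=\log_qL$ and the alphabet has $q$ letters, $2\le q\le L$. As a worst-case bound on the search limit, this is sharp up to the $O(1)$ term. An algorithm is given which runs in time polynomial in $L$ and comes within a factor $O(\sqrt{\log L})$ of the least cost on every data set. Coming within a certain constant factor is shown to be NP-hard, even for one binary string. Under the Satisfiability Hypothesis it cannot be done in time $2^{O(L^\gamma)}$ for any $\gamma<1$.

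## 1. INTRODUCTION

A model inferred from observations should be small, and it should make the observations likely. Once these demands are combined into one cost, we can ask how large a best model may be, how hard it is to find, and how close to it a fast procedure can come.

Building on Horning (1969), Van der Mude and Walker (1978) posed such a problem for stochastic regular grammars. They proved that a best grammar is no more complex than the tree grammar which lists the data, and that it can be reached by splitting a grammar with one nonterminal. They asked for a fast algorithm whose result is within a known amount of the best, and whether the exact problem needs exponential time.

Later merging methods, such as those of Stolcke and Omohundro (1993) and Carrasco and Oncina (1994), carry no worst-case guarantee for this cost. The hardness results known to us concern other problems. Abe and Warmuth (1992) maximize likelihood for a prescribed automaton structure over a growing alphabet. Pitt and Warmuth (1993) use negative examples, and Paulson and Griffin (2015) minimize states subject to statistical agreement with a sample. Kjos-Hanssen (2014) bounds a related tradeoff between states and accepted strings.

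The closest approximation results come from compression. Charikar *et al.* (2005) approximate the smallest context-free grammar for one string within a logarithmic factor. Bastan *et al.* (2026) choose a dictionary whose storage and number of phrases are both within $O(\log^2L)$ of their targets. Neither problem involves probabilities.

In this paper we prove three theorems. Theorem 1 determines the worst-case search limit, including its leading constant. For a fixed alphabet it replaces the bound $L$ by $O(L\log\log L/\log L)$. Theorem 2 shows that the problem is NP-hard to approximate within some constant factor, and gives a conditional, nearly exponential lower bound on time. Theorem 3 gives an $O(\sqrt{\log L})$-approximation in time polynomial in $L$. In each case the comparison is with all grammars, including ambiguous ones.

Section 2 fixes the notation. Section 3 proves the bound and the hardness result, Section 4 gives the algorithm, and Section 5 states what remains open.

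## 2. NOTATION AND DEFINITIONS

Logarithms have base 2 unless another base is shown. The empty word is $\lambda$, and a *factor* is a contiguous substring.

DEFINITION. A *stochastic regular grammar* (SRG) $G$ has $N$ nonterminals, a start symbol $A_1$, and productions $A\to aB$ or $A\to a$. The productions of each nonterminal have positive rational probabilities with sum 1, whose least common denominator is its *index*. The *complexity* $C(G)$ is the sum of the indices, so $N\le C(G)$. The probability $P(\alpha\mid G)$ is summed over all derivations of $\alpha$.

Notation. We often give productions integer weights, to which their probabilities are proportional. Weights of repeated productions are added, and productions of weight zero are dropped. The complexity is then at most the total weight.

DEFINITION. A *data set* $D$ consists of distinct nonempty strings $\alpha_i$, with lengths $l_i$ and positive integer counts $n_i$. Put
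$$n=\sum n_i,\qquad L=\sum n_il_i,\qquad H(D)=\sum n_i\log(n/n_i),$$
$$C(D\mid G)=-\sum n_i\log P(\alpha_i\mid G).$$
The *cost* of $G$ is $\Phi(G)=C(G)+C(D\mid G)$. A *best grammar* $\hat G$ has the least cost, which we denote by $K$. Equivalently, it maximizes $P(D\mid G)P(G)=2^{-\Phi(G)}$. The *search limit* of $G$ is $S(G)=\lfloor\Phi(G)-H(D)\rfloor$.

Remark. We use the following facts from Van der Mude and Walker (1978).

1. Always $C(D\mid G)\ge H(D)$, and hence $C(\hat G)\le S(G)$ for every $G$ of finite cost.
2. The tree grammar $G_D$ has $C(D\mid G_D)=H(D)$ and $C(G_D)\le L$. Its complexity equals $L$ when all counts are 1.
3. Apart from its probabilities, a best grammar with $N$ nonterminals arises from the one-nonterminal universal grammar $G_u$ by $N-1$ splits.

DEFINITION. Let $\pi_A(w)$ be the probability that the first $|w|$ steps of a random derivation from $A$ emit $w$. Put $\mu(w)=\max_A\pi_A(w)$. For nonempty $v$,
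$$\pi_A(uv)=\sum_BP(A\Rightarrow^*uB)\,\pi_B(v),\qquad \sum_BP(A\Rightarrow^*uB)\le\pi_A(u).\tag{1}$$

The remaining definitions are used in Section 4.

DEFINITION. A *track* $\Gamma$ is a finite set of vertices in which each vertex $v$ has a letter and a successor $\sigma v$. A *walk* $v,\sigma v,\sigma^2v,\ldots$ spells the letters of its vertices. The *output* of $v$ is the infinite word spelled from $v$.

DEFINITION. A *plan* for $D$ consists of a track $\Gamma$, a division of each $\alpha_i$ into nonempty *pieces*, and a walk spelling each piece. Pieces, cuts and visits belonging to $\alpha_i$ are always counted $n_i$ times.

The *exit* $e$ of a piece is the pair formed by its last vertex $v$ and the first vertex of the next piece, or "stop" if there is none. Let $F(v)$ be the number of visits to $v$, and $f(e)$ the number of pieces with exit $e$. The *price* of the piece is $\log(F(v)/f(e))$, which lies in $[0,\log L]$. We write $\Psi$ for the sum of $|\Gamma|$, the number of pieces, and all the prices.

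DEFINITION. For a positive integer $\kappa$, the data set $D$ is *$\kappa$-light* if
$$n\le8\kappa,\qquad H(D)\le\kappa,\qquad \sum n_i\max(0,\log(l_i/\kappa))\le\kappa,$$
and some SRG of complexity at most $\kappa$ has $\sum n_i\log(1/\mu(\alpha_i))\le\kappa$.

## 3. RESULTS ON THE SIZE AND COST OF BEST GRAMMARS

We begin with three inequalities which hold whether or not a grammar is ambiguous.

LEMMA 1. *Let $G$ be an SRG.*

(i) *If $w_1,\ldots,w_t$ occur in $w$ without overlap, then $P(w\mid G)\le\mu(w)\le\prod_j\mu(w_j)$.*

(ii) *Over any prefix-free set of words, $\sum_w\pi_A(w)\le1$ and $\sum_w\mu(w)\le N$.*

(iii) *For every nonempty $\alpha$, $P(\alpha\mid G)\le N/|\alpha|$.*

*Proof.* By (1), $\mu(uv)\le\mu(u)\mu(v)$. Since $\mu\le1$, this gives (i). The events in (ii) are disjoint for each $A$. For (iii), each of the $|\alpha|$ nonempty suffixes $v$ of $\alpha$ satisfies $P(\alpha\mid G)\le\sum_BP(B\Rightarrow^*v)$. When we sum over these suffixes, each $B$ contributes at most 1. ∎

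We can now determine the worst-case search limit.

THEOREM 1. *Let $2\le q\le L$ and $k=\log_qL$. The following hold with absolute implied constants.*

(a) *For every data set of total length $L$ over $q$ letters, one can construct in time polynomial in $L$ an SRG with $S(G)\le(L/k)(\log k+O(1))$.*

(b) *For some such data set, consisting of one string, every SRG of finite cost has $S(G)\ge(L/k)(\log k-O(1))$.*

*Proof.* (a) If $k$ is below a suitable constant, take $G_D$. Otherwise let $\ell=\lfloor k-2\log k\rfloor$, so that $\ell\ge k/2\ge2$ and $q^\ell\le L/k^2$.

Write out all $n$ copies of the strings. Divide each into blocks of length $\ell$ followed by a final block of length between 1 and $\ell$. Put equal nonfinal blocks into groups of $\ell$, with at most one smaller group for each word. There are at most $L/\ell^2+q^\ell=O(L/k^2)$ groups.

Give each group a chain of $\ell$ nonterminals which emits its word. For each word $w$ with $1\le|w|\le\ell$, introduce a nonterminal $T_w$, using the productions $T_{av}\to aT_v$ and $T_a\to a$. The *entry* of a nonfinal block is the head of its chain, and that of a final block $w$ is $T_w$. For each member of a group, the last nonterminal of the chain has a production of weight 1 leading to the entry of the following block. The total weight is $O(L/k)$. Each copy of $\alpha_i$ is derived from its first entry with probability at least $\ell^{-l_i/\ell}$.

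There are $s=O(L/k^2)$ entries, each with a single production. If $X$ is the first entry of $\nu_X$ copies, give a new start symbol the production of $X$ with weight $\lceil\nu_X/k\rceil$. These weights total at most $n/k+s=O(L/k)$. The first entries of the copies of $\alpha_i$ have $\sum\nu_X\ge n_i$, so
$$P(\alpha_i\mid G)\ge\frac{n_i}{n+ks}\,\ell^{-l_i/\ell}.$$
Hence
$$C(D\mid G)-H(D)\le n\log(1+ks/n)+(L/\ell)\log\ell\le(L/k)(\log k+O(1)).$$

(b) Let $\ell=\lceil k\rceil$. Take, with count 1, the first $L$ letters of a de Bruijn word of order $\ell$. Then $H(D)=0$, and the $T=L-\ell+1$ factors $w_t$ of length $\ell$ are distinct. They fall into $\ell$ nonoverlapping families, so Lemma 1 and convexity give
$$\ell\,C(D\mid G)\ge\sum_t\log(1/\mu(w_t))\ge T\log(T/N).$$
Writing $N=uT/\ell$, we obtain
$$\Phi(G)\ge\frac T\ell(u-\log u+\log\ell)\ge\frac T\ell\log\ell\ge\frac Lk(\log k-1)-\log\ell.$$
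Finally $1+\log\ell=O(L/k)$, because $L\ge2^k$. ∎

COROLLARY 1. *Under the assumptions of Theorem 1, every best grammar has complexity at most $(L/k)(\log k+O(1))$, and its productions arise from $G_u$ by fewer than that many splits. For a fixed alphabet, a best grammar can be found in time $2^{O(L\log\log L)}$.*

*Proof.* The first statement follows from the Remark in Section 2. A grammar of complexity at most $c$ is described by a list of at most $c$ productions, repeated according to weight. For fixed $q$ there are $2^{O(c\log c)}$ such lists, and each can be evaluated in polynomial time. ∎

With the bound $C(G_D)$, the same count gives $2^{O(L\log L)}$.

We turn to the difficulty of the search. Consider a family of finite sets, which we call *rows*. A *basis* is a collection of sets such that every row is a union of some of them. Let $\beta$ be the least size of a basis.

The following construction is due to Jiang and Ravikumar (1993). Given a graph $(V,E)$, make a row $\{x_v,y_v\}$ for each vertex $v$. For each edge $e=uv$, make a row of new elements $\{e_0,e_1,e_2,e_3\}$ and four rows $T_j=\{z_j,e_j,e_{j+1}\}$. Here subscripts are taken modulo 4, and $(z_0,z_1,z_2,z_3)=(x_u,x_v,y_u,y_v)$. We include a proof because we must allow overlapping unions.

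LEMMA 2. *If the smallest vertex cover has size $\tau$, then $\beta=|V|+4|E|+\tau$. Some basis of this size represents every row as a disjoint union.*

*Proof.* Given a cover, take $\{x_v\}$ and $\{y_v\}$ for each $v$ in it, and $\{x_v,y_v\}$ for each other $v$. For $e=uv$ with $u$ in the cover, take $\{e_0,e_1\},\{e_2,e_3\},T_1,T_3$. Otherwise take $\{e_1,e_2\},\{e_3,e_0\},T_0,T_2$. This gives the required disjoint unions.

Conversely, every member of a smallest basis is a nonempty subset of a row. Assign it to the edge $e$ if it contains some $e_j$, and otherwise to the vertex whose row contains it. Every vertex receives at least one set, and at least two if it receives a singleton. Every edge receives at least four, since sets $B_j$ with $e_j\in B_j\subseteq T_j$ must be distinct.

Suppose neither end of $e$ receives a singleton. Then four sets $B'_j$ with $z_j\in B'_j\subseteq T_j$ are distinct and are assigned to $e$, and a fifth is needed for $\{e_0,\ldots,e_3\}$. Thus the vertices with a singleton, together with one end of each edge with at least five sets, form a cover. ∎

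Next we encode $\beta$ in the least cost of a single string. The proof pays $\log N$ once per window for the unknown nonterminal, a device used by Ziv and Lempel (1978) and Sharan *et al.* (2018).

LEMMA 3. *Fix $\eta>0$ and a degree bound. Form the rows of a sufficiently large connected graph obeying this bound, and let $m$ be the sum of their sizes. In polynomial time one can construct a binary string $\alpha$ of length $\Theta(m\log^2m)$, and compute an integer $\ell=\Theta(\log m)$ and, to within 1, a number $Y=O(\ell m)$, such that for $D=\{\langle\alpha,1\rangle\}$,*
$$|K-Y-\ell\beta|\le\eta\ell m.$$

*Proof.* Let $\Delta\ge4$ bound the number of rows containing an element. Fix a large integer $a$. We prove an error bound $O(\ell m/a)$ for large $m$, with implied constants depending only on $\Delta$. The lemma then follows by the choice of $a$.

*The string.* Give the rows and elements distinct binary codewords $\langle\cdot\rangle$ of length $c=\lceil\log m\rceil+2$, all beginning with 1. Put
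$$k=a^3,\qquad \ell=ac(\Delta!)^{2k},\qquad r=a\ell.$$
Consider a Markov chain on the $m$ pairs $(R,x)$ with $x\in R$. From $(R,x)$ it chooses uniformly a row $R'$ containing $x$, and then uniformly an element of $R'$. The chain is irreducible, and the uniform distribution is stationary. Let $h\le2\log\Delta$ be its entropy per step, and put $Y=rmh$.

Form a directed multigraph on the possible sequences of $k$ pairs. A sequence of $k+1$ pairs with stationary probability $p$ supplies $rmp$ edges from its prefix to its suffix. This number is an integer, and the multigraph is connected and balanced. An Euler circuit therefore gives a sequence of $rm+k$ pairs whose $rm$ windows of length $k+1$ have exactly the stationary distribution. Obtain $\alpha$ by replacing each pair with the block $\langle R\rangle0^\ell\langle x\rangle$.

*Upper bound.* Use a chain of nonterminals for each codeword, and a chain emitting $0^\ell$ for each set of the basis in Lemma 2. A row passes to a set of its partition, with weight equal to the size of that set. A set passes uniformly to its elements, and an element passes uniformly to the rows containing it. Start at the first row of $\alpha$, and let the last element of $\alpha$ terminate with probability $1/2$.

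The complexity is at most $\ell\beta+O(cm)$, and $C(D\mid G)\le Y+O(r+k)$. For large $m$ it follows that
$$K\le Y+\ell\beta+O(\ell m/a).\tag{2}$$

*Lower bound.* Work with a best grammar. Since $\beta\le m$, inequality (2) gives $N=O(a\ell m)$.

Choose $j\in\{1,\ldots,rm\}$ and $t\in\{1,\ldots,\ell\}$ uniformly. Let $W$ be the factor which begins with the suffix $0^t\langle x\rangle$ of block $j$ and ends with block $j+k$. Its possible values are prefix-free, and its entropy is at least $\log(\ell m/\Delta)+kh$. Put $Q=N^{-1}\sum_A\pi_A$, and let
$$J=\sum_w\Pr(W=w)\log\frac{\Pr(W=w)}{Q(w)}\ge0.$$
For fixed $t$, the occurrences of $W$ fall into $k+1$ nonoverlapping families. As $\mu\le NQ$, Lemma 1 gives
$$(k+1)\,C(D\mid\hat G)\ge rm\bigl(kh+J-\log(N\Delta/\ell m)\bigr).$$
Since $h+\log(N\Delta/\ell m)\le O(\log a)$ and $k=a^3$, we get
$$K\ge N+Y+\frac{a\ell mJ}{k+1}-O(\ell m/a).\tag{3}$$
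Comparison with (2) shows that $J/k=O(1/a)$.

Reveal $W$ in stages: first $0^t\langle x\rangle$, and then alternately a row codeword and a word $0^\ell\langle x\rangle$. The chain rule writes $J$ as a sum of expected conditional divergences. These are nonnegative, because the ratios $Q(uv)/Q(u)$ sum to at most 1 over prefix-free continuations $v$. So one of the $k$ later stages revealing an element contributes $O(1/a)$.

At that stage the current row is $R$ with probability $|R|/m$, and the element is uniform in $R$. Hence, for all but $O(m/a)$ rows $R$, there is a word $u$ such that the uniform distribution on $R$ has divergence at most $10^{-4}$ from
$$p(x)=Q(u0^\ell\langle x\rangle)/Q(u).$$
Call these rows *good*. We have $|R|\le4$, so Pinsker's inequality, with any missing mass placed on an extra point, gives $p(R)\ge0.99$ and $p(x)\ge0.24$ for $x\in R$.

Each nonterminal $A$ satisfies $\sum_x\pi_A(0^t\langle x\rangle)>1/2$ for at most one $t$. Fix $t\in\{1,\ldots,\ell\}$ for which the set $\mathcal A$ of such nonterminals has size at most $N/\ell$. Put
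$$p_A(x)=\pi_A(0^t\langle x\rangle),\qquad B_A=\{x:p_A(x)\ge0.1\}.$$
For a good row $R$, equation (1) gives $p=\sum_A\omega_Ap_A$, with $\omega_A\ge0$ and $\sum\omega_A\le1$. Since $\sum\omega_A(1-p_A(R))\le0.01$, the nonterminals with $p_A(R)\le0.9$ have total weight at most $0.1$. So for each $x\in R$ some $A$ has $p_A(R)>0.9$ and $p_A(x)\ge0.1$, as otherwise $p(x)\le0.2$. This $A$ lies in $\mathcal A$, and $x\in B_A\subseteq R$.

The sets $B_A$ with $A\in\mathcal A$, together with the rows which are not good, therefore form a basis. Thus
$$N\ge\ell\beta-O(\ell m/a),\tag{4}$$
and (3) completes the proof. ∎

We use the following consequence of the nearly linear PCP theorem of Dinur (2007) and the reductions of Papadimitriou and Yannakakis (1991). For some constant $\delta>0$, a 3-CNF formula of size $s$ can be transformed in polynomial time into an integer $t$ and a graph of bounded degree with $v\le s(\log s)^{O(1)}$ vertices. If the formula is satisfiable then $\tau\le t$, and otherwise $\tau\ge t+\delta v$.

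By the *Satisfiability Hypothesis* we mean that 3SAT has no algorithm of time $2^{O(s^\gamma)}$ with $\gamma<1$. See Stearns and Hunt (1990), and MIT Hardness Group *et al.* (2026) for its use with Dinur's theorem.

THEOREM 2. *There is an $\varepsilon>0$ for which it is NP-hard to find an SRG with*
$$\Phi(G)\le(1+\varepsilon)K+\varepsilon L/\log L,$$
*even when $D$ is one binary string with count 1. Under the Satisfiability Hypothesis, no algorithm does this in time $2^{O(L^\gamma)}$ with $\gamma<1$.*

*Proof.* First make the graph connected. Attach to each component a new vertex with a pendant neighbor, and join the attached vertices in a path. This raises $\tau$ by the number of components, keeps the degrees bounded, and at most triples $v$. Graphs of bounded size can be solved directly.

By Lemma 2, the values of $\beta$ in the two cases are separated by $\delta'm$ for a constant $\delta'>0$. Apply Lemma 3 with $\eta=\delta'/4$. The values of $K$ are then separated by a known interval of length $\delta'\ell m/2$. Both $K$ and $L/\log L$ are $O(\ell m)$. So for small $\varepsilon$, evaluating the cost of the returned grammar decides satisfiability. The second statement follows from $L\le s(\log s)^{O(1)}$. ∎

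## 4. A GRAMMAR CONSTRUCTION ALGORITHM

The algorithm builds two tracks. One is small but divides the data into many pieces, while the other is larger and needs fewer. The larger track shows which transitions between pieces recur, and the smaller one is used to spell the pieces.

We first show how to turn a plan into a grammar. A production of probability $p$ requires an index of at least $1/p$. We avoid this expense by the familiar device of waiting for a run of coin tosses.

LEMMA 4. *From a plan one can construct in polynomial time an SRG with $\Phi(G)\le H(D)+O(\Psi)$.*

*Proof.* The *rank* of a piece is its price rounded up, and it depends only on the exit. Introduce a nonterminal $(v,0)$ for each vertex $v$. For a piece of rank $r$ with walk $v_1,\ldots,v_s$, introduce also the nonterminals $(v_t,\max(0,r-s+t))$, of which at most $r$ are new. The first of these is the *entry* of the piece, and the piece *ends at* $(v_s,r)$.

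The nonterminal $(v,j)$ emits the letter of $v$ and makes one of three moves, each with probability $1/3$.

- *Reset:* pass to $(\sigma v,0)$.
- *Climb:* pass to $(\sigma v,j+1)$.
- *Leave:* choose uniformly a piece ending at $(v,j)$, and pass to the entry of the next piece, or terminate if there is none.

An unavailable move is replaced by a reset. The total weight is $O(\Psi)$.

Let $E(v)\le F(v)$ be the number of pieces with last vertex $v$. We claim that, from the entry of a piece, the probability of following its walk and first leaving at step $s$, from $(v_s,r)$, is at least
$$3^{-r-2}\prod_{t=1}^s2^{-E(v_t)/F(v_t)}.\tag{5}$$
If $s\le r+1$, it suffices to climb $s-1$ times and leave.

Otherwise the entry is $(v_1,0)$. Let $X_t$ be the probability of not leaving in the first $t-1$ moves, so that $X_{t+1}\ge2X_t/3$. To be at $(v_t,j)$ after those moves, the last $j$ must be climbs. This has probability at most $3^{-j}X_{t-j}\le2^{-j}X_t$. An exit $e$ of rank $j$ from $v$ has $2^{-j}\le f(e)/F(v)$. Summing over the exits from $v_t$ gives
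$$X_{t+1}/X_t\ge1-\frac{E(v_t)}{3F(v_t)}\ge2^{-E(v_t)/F(v_t)}.$$
Now require $s-r-2$ moves without leaving, then a reset, $r$ climbs and a leave. This proves (5). Over all visits, the terms $E(v)/F(v)$ add up to the number of pieces. So the negative logarithms of (5) total $O(\Psi)$.

Let $f(e,j)$ count the pieces with exit $e$ for which the next entry has second coordinate $j$, taking $j=0$ for "stop". The leave move makes the correct choice with probability at least $f(e,j)/F(v)$. Gibbs' inequality, applied with the distribution $2^{-j-1}$, gives
$$\sum_jf(e,j)\log\frac{f(e)}{f(e,j)}\le\sum_jf(e,j)(j+1).$$
Here $j$ is at most the rank of the next piece. So these choices also cost $O(\Psi)$.

The derivations counted for $\alpha_i$ begin with at most three different right sides. Give these to a new start symbol, each with weight $n_i$. This adds at most $3n$ to the complexity and at most $H(D)+n\log3$ to $C(D\mid G)$. Since $n\le\Psi$, the lemma follows. ∎

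We find the tracks by linear programming, which has been applied to other dictionary problems by Paskov *et al.* (2015).

LEMMA 5. *Given a $\kappa$-light data set and an integer $b\ge1$, one can find, in time polynomial in $L$ and $b$, a track with at most $\min(L,8\cdot2^b\kappa)$ vertices, all with different outputs, and at most $8\kappa/b$ cuts which divide the data into words spelled in the track.*

*Proof.* Take a variable $M(w)\ge0$ for each factor $w$ of the data, including $\lambda$. Take a variable $y_{it}\ge0$ for each gap between adjacent letters of $\alpha_i$. For an occurrence $I$ of a nonempty factor, let $y(I)$ be the sum over its inner gaps. Minimize $2^{-b}M(\lambda)+b\sum n_iy_{it}$ subject to
$$M(w)\ge\sum_aM(wa),\qquad M(w)+y(I)\ge1\quad\text{for each occurrence $I$ of $w$}.$$

We show that the optimum is at most $4\kappa$. A *leaf* of a set of words is a member which is not a proper prefix of another. Using the grammar in the definition of lightness, let $\mathcal W^*$ consist of the factors with length at most 1 or with $\mu\ge2^{-b}$. By Lemma 1 this set is closed under taking factors. The data contain at most $\kappa$ different letters, so it has at most $2^b\kappa+\kappa$ leaves. Let $M(w)$ count the leaves with prefix $w$.

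From each string, repeatedly remove the shortest prefix with $\mu<2^{-b}$, and set $y=1$ on the gaps next to its last letter. Set $y=0$ elsewhere. By Lemma 1(i), $\sum n_iy_{it}\le2\kappa/b$. Every occurrence with $y(I)=0$ spells a word of $\mathcal W^*$. So this solution is feasible and has value at most $4\kappa$.

Now take an optimal solution, and let $\mathcal W$ consist of the words having an occurrence with $y(I)\le1/2$. This set is closed under taking nonempty factors. Its leaves are prefix-free and have $M\ge1/2$, so they number at most $2M(\lambda)\le8\cdot2^b\kappa$. They begin at different positions in the data, so they also number at most $L$.

Divide each string greedily into longest pieces with $y(I)\le1/2$. Each cut, together with the inner gaps of the preceding piece, carries more than $1/2$ of $y$. Hence there are at most $2\sum n_iy_{it}\le8\kappa/b$ cuts.

The vertices of the track are the leaves of $\mathcal W$. The leaf $aw$ has letter $a$, and its successor is any leaf with prefix $w$. By induction on $t$, every leaf of length at least $t$ agrees with its output in the first $t$ letters. So the outputs are different, and every word of $\mathcal W$ is spelled in the track. ∎

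EXAMPLE 1. The factors of $aab$ and $aba$ have leaves $aab$, $aba$ and $ba$. Taken cyclically in this order they form a track with letters $a,a,b$, which spells both words.

Prices are high at heavily visited vertices. The next lemma limits the number of visits.

LEMMA 6. *Let words of total length $T$ be spelled in a track $\Gamma$, and let $\theta\ge1$ be an integer. In polynomial time one can divide each word into at most three parts, and spell the parts in a track of size at most $2|\Gamma|+2T/\theta$, with at most $2\theta$ visits to any vertex.*

*Proof.* Choose a root on each cycle of $\Gamma$. Deleting the edges out of the roots leaves a forest. Cut each walk after its first and last visits to a root, if any. Each part is then a path in the forest or a whole number of rounds of a cycle.

Process the forest toward the roots, keeping the paths through each vertex in groups of size at most $2\theta$. Continuing paths retain their groups, and each new path forms a group by itself. While two groups at a vertex have size at most $\theta$, merge them. If $t$ paths visit $v$, at most $1+t/\theta$ groups remain there. Make each group a vertex with the letter of $v$. Its successor is the group containing its continuing paths, or is arbitrary if none continue.

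Now consider a cycle of length $p$. A part making $t>\theta$ rounds receives its own cycle, which repeats the word of the original cycle $\lceil t/\theta\rceil$ times. This has at most $2tp/\theta$ vertices, each visited at most $\theta$ times. Group the other parts by the rule above, measuring size in rounds, and give each group a copy of the cycle. These copies use at most $p$ vertices plus $1/\theta$ times the length of those parts. Adding the bounds proves the lemma. ∎

We can now combine the two tracks.

LEMMA 7. *Given $\kappa$ and a $\kappa$-light data set, one can construct in polynomial time a plan with $\Psi=O(b\kappa)$, where $b=\lceil\sqrt{\log L}\rceil+2$.*

*Proof.* Put $\rho=2^b$, so that $\log_\rho L\le b$. Lemma 5 with parameter 1 gives a track $\Gamma_0$ of size $O(\kappa)$ and $O(\kappa)$ cuts, which we call *fine cuts*. Call a word *plain* if it is spelled in $\Gamma_0$. Any occurrence in the data of a word which is not plain has a fine cut inside it. Lemma 5 with parameter $b$ gives a track $\Gamma_1$ of size $O(\rho\kappa)$ and $O(\kappa/b)$ cuts.

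*1. Long walks.* Call $\alpha_i$ *common* if $n_i\ge n/\rho$ and $l_i\le\rho\kappa$. By lightness, the other strings have total count at most $2\kappa/b$. They are therefore spelled by $O(\kappa/b)$ walks in $\Gamma_1$. Cut each of these where it first reaches a cycle. We obtain $O(\kappa/b)$ *long walks*, each wholly on a cycle or wholly off the cycles.

*2. Cycles.* For each cycle of $\Gamma_1$, fix a starting point and let $u$ be the word spelled in one round. Call the cycle *plain* if $u^{\rho+1}$ is plain.

We claim that the plain cycles have $O(b\kappa)$ vertices in all. Map each vertex on a plain cycle of length $p$ to a vertex of $\Gamma_0$ whose output agrees with its own for $\rho p$ letters. Suppose two vertices, on cycles of lengths $p\le p'$, have the same image. By Fine and Wilf (1965), infinite words with periods $p$ and $p'$ which agree in their first $p+p'$ letters are equal. The two outputs differ, so $p'>(\rho-1)p$. Since $p'\le L$, each image has $O(b)$ preimages. This proves the claim.

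Replace every other cycle by one which spells $u^{\rho+1}$ in a round, and transfer its long walks to the new cycle.

*3. Pieces.* Form a forest from the off-cycle vertices of $\Gamma_1$, with the edges among them, and from the new cycles, each without its closing edge. For an off-cycle vertex $v$, let $s(v)$ count the vertices from which $v$ can be reached, including itself. Mark vertices by the following rules, in order.

(a) Mark each root, that is, each vertex without an outgoing edge in the forest.

(b) Mark each off-cycle vertex whose successor in the forest has a larger value of $\lfloor\log_\rho s\rfloor$.

(c) Working backward from the roots, mark an unmarked vertex if the path from it to the next marked vertex, inclusive, spells a word which is not plain.

A *cell* consists of a marked vertex and the unmarked vertices for which it is the next mark. Every path in a cell spells a plain word.

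Each long walk on a plain cycle is a single piece. Cut every other long walk after each marked vertex. Such a walk meets at most $b$ marks of kind (b). Between two successive marks of kind (a) it spells $u^{\rho+1}$, and so passes a fine cut. It also passes a fine cut between a mark of kind (c) and the next mark, if it reaches one. The number of pieces is therefore $O(b\cdot\kappa/b+\kappa)=O(\kappa)$.

Call the first and last pieces of each long walk *exceptional*. There are $O(\kappa/b)$ of them. Finally, divide the common strings at their fine cuts. Since $n\le8\kappa$, this adds $O(\kappa)$ pieces.

*4. Types.* A *source* of a cell is a vertex with no predecessor in the cell. A *type* is the path from a source to the marked vertex of its cell.

A cell on a new cycle has one source. An off-cycle cell has fewer than $\rho$ sources, because $\lfloor\log_\rho s\rfloor$ is constant on it and different sources are reached from disjoint sets of vertices. Hence the types have total length $O(\rho|\Gamma_1|)=O(\rho^2\kappa)$.

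Each nonexceptional piece of a long walk is a suffix of some type. Assign it to such a type by a rule depending only on its first vertex. Also make each piece of a common string a type of its own, shared by the copies of that string. There are at most $\rho$ common strings, so the total length of the types remains $O(\rho^2\kappa)$.

A nonexceptional piece of a long walk is followed by a piece starting at the successor of its marked vertex. Consequently the type of a piece determines the type of the next piece, and the starting position within it, unless that next piece is exceptional. For common strings the type likewise determines the next piece or "stop".

*5. The plan.* Let $g(\xi)$ be the number of pieces of type $\xi$, and discard unused types. Divide the types into at most $b+1$ classes according to $\lfloor\log_\rho g(\xi)\rfloor$. Apply Lemma 6 to each class, with one word for each type, using $\Gamma_0$ and $\theta=\rho^2$.

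Our track is the disjoint union of the resulting tracks, one copy of $\Gamma_0$, and the plain cycles. It has $O(b\kappa)$ vertices. Exceptional pieces use the copy of $\Gamma_0$ or their plain cycle. Every other piece follows the walks of its type, and is thereby divided into at most three pieces.

The pieces which are exceptional, or immediately precede an exceptional piece, number $O(\kappa/b)$. Each has price at most $\log L\le b^2$, so together they contribute $O(b\kappa)$.

Any vertex used by a type $\xi$ has $F(v)\le2\rho^3g(\xi)$. The remaining pieces arising from $\xi$ fall into at most three sets, one for each part of $\xi$, and the pieces in each set have the same exit. A set of $f\le g(\xi)$ such pieces has total price at most
$$f\log(2\rho^3g(\xi)/f)=O(b\,g(\xi)).$$
Since $\sum g(\xi)=O(\kappa)$, we have $\Psi=O(b\kappa)$. ∎

It remains to remove the assumption of lightness. This requires a separate construction when one string dominates the data.

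THEOREM 3. *There is a deterministic algorithm which, for any data set of total length $L\ge2$ over any alphabet, runs in time polynomial in $L$ and produces an SRG with $\Phi(G)=O(K\sqrt{\log L})$.*

*Proof.* We have $1\le K\le\Phi(G_D)\le L+L\log L$. The algorithm tries every positive integer $\kappa\le\lceil L+L\log L\rceil$, and every choice of the string $\alpha_1$ and the integer $k$ below. It discards attempts which cannot be carried out, and returns the cheapest of $G_D$ and the grammars constructed. Each attempt takes polynomial time, so it suffices to consider $\kappa=\lceil K\rceil$.

If $n\le8\kappa$, then Lemma 1 applied to $\hat G$, together with $H(D)\le K$, shows that $D$ is $\kappa$-light. Lemmas 7 and 4 then give the result.

Otherwise put $\epsilon=\kappa/n<1/8$. Some string, say $\alpha_1$, has probability at least $2^{-\epsilon}\ge1-\epsilon$ under $\hat G$. By Lemma 1(iii), $l_1\le2\kappa$. The other strings have probability at most $\epsilon$, so their total count $n'$ satisfies
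$$n'\log(1/\epsilon)\le\kappa.\tag{6}$$
If $n'=0$, the tree grammar has cost $l_1$ and suffices. Assume $n'>0$.

The $t$th *step* of a string is its $t$th letter together with an indication of whether that letter is the last. Let $j$ be the first position at which the data strings do not all take the same step. For $k\le j$, let $r_k$ be the number of different $k$th steps of strings other than $\alpha_1$. We claim that some $k\le\min(j,\kappa)$ satisfies
$$(2\kappa/k)^k\ge r_k/\epsilon.\tag{7}$$

By the inequality of arithmetic and geometric means, any $k$ productions of $\hat G$ with distinct left sides have probabilities whose product is at least $(\kappa/k)^{-k}$. Fix a derivation of each string other than $\alpha_1$, and examine its first $j$ nonterminals. There are two cases.

1. In some derivation a nonterminal repeats, first at position $k+1\le j$. Then $r_k=1$. That nonterminal is reached after two different prefixes of $\alpha_1$, each with probability at least $(\kappa/k)^{-k}$. It derives one of the two corresponding remainders with probability at most $1/2$. Hence $\epsilon\ge(\kappa/k)^{-k}/2$.

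2. There is no repetition. Take $k=j$. At least $r_k/2$ of the $k$th steps differ from that of $\alpha_1$, and they give disjoint events. Hence $\epsilon\ge(\kappa/k)^{-k}r_k/2$.

In both cases $k\le N\le\kappa$, and (7) follows.

Write $r=r_k$, so that $r\le n'\le\kappa$. Begin with $d_t=\lceil2\kappa/k\rceil$ for $t<k$, and $d_k=\max(r,\lceil2\kappa/k\rceil)$. Decrease these integers one unit at a time toward $(1,\ldots,1,r)$. Each decrease at most halves their product. By (7), at some point
$$r/\epsilon\le d_1\cdots d_k\le2r/\epsilon,\qquad d_k\ge r,\qquad \sum d_t=O(\kappa).$$

Let $D'$ consist of the nonempty remainders of the strings other than $\alpha_1$ after $k$ letters, adding the counts of equal remainders. Deleting strings, passing to suffixes and combining equal strings increase none of the sums in the definition of lightness. As $n'\le\kappa$, the set $D'$ is $\kappa$-light. If it is nonempty, Lemmas 7 and 4 give a grammar $G'$ of cost $O(\kappa\sqrt{\log L})$ for it.

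Add a chain $U_1,\ldots,U_{l_1}$ which generates $\alpha_1$, and nonterminals $Z_1,\ldots,Z_k$. The start symbol is $Z_1$.

- For $t<k$, the nonterminal $Z_t$ has the production of $U_t$ with weight $d_t-1$. With weight 1 it emits the same letter and passes to $Z_{t+1}$.
- The nonterminal $Z_k$ has the production of $U_k$ with weight $d_k$. For each $k$th step $x$, taken by $\nu_x$ of the other $n'$ copies, it has a production of weight $\lceil r\nu_x/n'\rceil$. This production takes step $x$ and, unless $x$ terminates, passes to the start symbol of $G'$.

The last-mentioned weights total at most $2r$, so the added complexity is $O(\kappa)$. The string $\alpha_1$ has probability at least $1-2r/(d_1\cdots d_k)\ge1-2\epsilon$, and contributes $O(n\epsilon)=O(\kappa)$ to the cost. The first $k$ steps of another string are taken through $Z_1,\ldots,Z_k$ with probability at least
$$\frac{r\nu_x/n'}{3d_1\cdots d_k}\ge\frac{\epsilon\nu_x}{6n'}.$$
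These steps contribute at most $n'\log(6/\epsilon)+H(D)$, which is $O(\kappa)$ by (6). Adding the cost of $G'$ completes the proof. ∎

## 5. CONCLUSIONS

Over a fixed alphabet of $q\ge2$ letters, the worst-case value of the least search limit is asymptotic to $L\log\log L/\log_qL$. The exact problem can then be solved in time $2^{O(L\log\log L)}$, but under the Satisfiability Hypothesis not in time $2^{O(L^\gamma)}$ with $\gamma<1$.

For binary data, the grammar of Theorem 1 has a value of $P(D\mid G)P(G)$ within a factor $2^{O(L\log\log L/\log L)}$ of the best. By Theorem 2, reaching a factor $2^{\varepsilon L/\log L}$ is NP-hard. Theorem 3 gives a guarantee which improves as the data become more compressible.

Several gaps remain. Theorem 1 is sharp for the search limit, but we have not shown it sharp for $C(\hat G)$ itself. Since $\beta\ge m/4$, inequality (4) gives binary strings whose best grammars have $\Omega(L/\log L)$ nonterminals, which leaves a factor $\log\log L$. Unless P = NP, the best ratio of costs attainable in polynomial time lies between a constant greater than 1 and $O(\sqrt{\log L})$, and we do not know whether it is constant. Finally, our running times count repeated strings in full, and we have not tested the constructions experimentally.

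## REFERENCES

ABE, N., AND WARMUTH, M. K. (1992), On the computational complexity of approximating distributions by probabilistic automata, *Machine Learning* **9**, 205.

BASTAN, A., HE, X., PAVAN, A., AND VINODCHANDRAN, N. V. (2026), Tokenization: hardness and bicriteria approximation algorithms, arXiv:2611.15074.

CARRASCO, R. C., AND ONCINA, J. (1994), Learning stochastic regular grammars by means of a state merging method, *in* "Grammatical Inference and Applications," Springer, Berlin.

CHARIKAR, M., *et al.* (2005), The smallest grammar problem, *IEEE Trans. Inform. Theory* **51**, 2554.

DINUR, I. (2007), The PCP theorem by gap amplification, *J. ACM* **54**, Article 12.

FINE, N. J., AND WILF, H. S. (1965), Uniqueness theorems for periodic functions, *Proc. Amer. Math. Soc.* **16**, 109.

HORNING, J. (1969), "A Study of Grammatical Inference," Report CS 139, Stanford Univ.

JIANG, T., AND RAVIKUMAR, B. (1993), Minimal NFA problems are hard, *SIAM J. Comput.* **22**, 1117.

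KJOS-HANSSEN, B. (2014), Kolmogorov structure functions for automatic complexity, arXiv:1409.0584.

MIT HARDNESS GROUP, BRUNNER, J., DEMAINE, E. D., *et al.* (2026), ETH is dead, long live SH, arXiv:2611.02650.

PAPADIMITRIOU, C. H., AND YANNAKAKIS, M. (1991), Optimization, approximation, and complexity classes, *J. Comput. System Sci.* **43**, 425.

PASKOV, H. S., MITCHELL, J. C., AND HASTIE, T. J. (2015), Data representation and compression using linear-programming approximations, arXiv:1511.06606.

PAULSON, E., AND GRIFFIN, C. (2015), Minimum probabilistic finite state learning problem on finite data sets: complexity, solution and approximations, arXiv:1501.01300.

PITT, L., AND WARMUTH, M. K. (1993), The minimum consistent DFA problem cannot be approximated within any polynomial, *J. ACM* **40**, 95.

SHARAN, V., KAKADE, S., LIANG, P., AND VALIANT, G. (2018), Prediction with a short memory, *in* "Proc. 50th ACM Symposium on Theory of Computing."

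STEARNS, R. E., AND HUNT, H. B., III (1990), Power indices and easier hard problems, *Math. Systems Theory* **23**, 209.

STOLCKE, A., AND OMOHUNDRO, S. (1993), Hidden Markov model induction by Bayesian model merging, *in* "Advances in Neural Information Processing Systems 5."

VAN DER MUDE, A., AND WALKER, A. (1978), On the inference of stochastic regular grammars, *Inform. Contr.* **38**, 310.

ZIV, J., AND LEMPEL, A. (1978), Compression of individual sequences via variable-rate coding, *IEEE Trans. Inform. Theory* **24**, 530.
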